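# Entanglement Bounds for Domain Adaptation: a Test Function Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can have low source risk and well-aligned output marginals and still fail on the target domain. Koç, Soen, Chiang and Sugiyama (2025) explain this failure by *entanglement*, an average Wasserstein distance between conditional distributions. They show that entanglement controls the target risk, that its two versions are comparable, and that it is small under gradual shift. Their proofs construct, lift and decompose couplings of joint distributions. In this paper, we prove all three results without such a coupling. The first two follow from one short lemma, and the third from comparing the source and target means of a single test function. We need no surjectivity assumption on the classifier, and we obtain smaller bounds, with optimal constants, in the second and third results.

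## 1 Introduction

In unsupervised domain adaptation (UDA), a model is trained on labeled source data and unlabeled target data. A common strategy is to keep the source risk low while aligning the two distributions of model outputs. Alignment may, however, match points that have different labels.

Koç et al. (2025) measure this effect by the *label entanglement* $\mathcal E_{\rm y}$ and its mirror image, the *prediction entanglement* $\mathcal E_{\hat{\rm y}}$. Let $\epsilon_p,\epsilon_q$ be the source and target risks. Let $W_{\rm f}$ and $W_{\rm y}$ be the Wasserstein distances between the prediction marginals and between the label marginals. For a metric loss and a surjective model, their central bound and their two theorems are as follows.

**(A) Target risk** (their Corollary 3.1):
$$\epsilon_q\le\epsilon_p+W_{\rm f}+\mathcal E_{\rm y},\qquad \epsilon_q\le\epsilon_p+W_{\rm y}+\mathcal E_{\hat{\rm y}}.$$

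**(B) Comparison** (their Theorem 3.1):
$$\mathcal E_{\rm y}\le\mathcal E_{\hat{\rm y}}+\epsilon_p+\epsilon_q+W_{\rm y},\qquad \mathcal E_{\hat{\rm y}}\le\mathcal E_{\rm y}+\epsilon_p+\epsilon_q+W_{\rm f}.$$

**(C) Gradual shift** (their Theorem 4.1). Suppose that the loss is at most $L$, distinct labels are more than $l>0$ apart, $\epsilon_p<b$, $W_{\rm y}<\delta$, and the gradual shift assumption $\mathrm{GS}(a,b,\varepsilon,s)$ holds. Then
$$\mathcal E_{\rm y}\le 2b+\varepsilon\, a s(s+1)+2\delta\,\frac{L+l}{l}.$$

In this paper, we prove (A), (B) and (C) using two simplifications. First, we minimize over couplings for one pair of conditionals at a time, and integrate only the resulting inequalities between numbers. The conditional plans therefore never have to be selected or glued together. Second, we add a Lipschitz function of the prediction to the loss. This test function measures the change in risk and the marginal distance at once, so (C) no longer depends on (A), on (B), or on the prediction entanglement.

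## 2 Related Work

The original proofs of (A)–(C) go through the Wasserstein distance between joint distributions, which Courty et al. (2017) used for UDA. More recently, Chen and Xia (2026, Theorem 3.13) proved a bound for separately Lipschitz losses that specializes to (A) and needs no surjectivity. Their proof also glues optimal conditional plans into a joint coupling. We know of no proofs of (B) or (C) other than the original ones. Appendix B compares the arguments.

Testing distributions against a Lipschitz loss is an established technique in UDA (Shen et al., 2018). The use closest to ours is that of Shui et al. (2021, Theorem 2), who bound the target risk by a reweighted source risk and class-by-class Wasserstein distances. Wang et al. (2022, Lemma 1) use a similar estimate between consecutive domains of a gradual shift.

Several ingredients below are known, and we reprove them. The upper bound in (4) is Lemma B.1 of Koç et al. (2025), and Le et al. (2021) prove an analogous inequality for their notion of label shift. The lower bound in (4) is the convexity of optimal transport (Villani, 2009, Theorem 4.8). The underlying triangle inequalities and the split into equal and unequal labels also appear in Koç et al. (2025). Our contribution is the shorter route to their results, and the sharper forms of (B) and (C) that it gives.

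**Notation.** Predictions and labels lie in a Polish space $\mathcal Y$, for example a simplex whose vertices are the labels. The loss $\ell:\mathcal Y\times\mathcal Y\to[0,\infty)$ is lower semicontinuous. These standard conventions ensure that the conditionals, optimal plans and integrals defining entanglement exist. All functions are measurable, and $\mu[g]=\int g\,d\mu$. Risks and transport costs may be infinite.

## 3 Entanglement without Joint Couplings

Fix source and target distributions $p,q$ on $\mathcal X\times\mathcal Y$ and any model $f:\mathcal X\to\mathcal Y$. Let $P$ and $Q$ be the laws of the prediction–label pair $(f(x),y)$ under $p$ and $q$. Denote their prediction marginals by $p_{\rm f},q_{\rm f}$ and their label marginals by $p_{\rm y},q_{\rm y}$. The risks are $\epsilon_p=P[\ell]$ and $\epsilon_q=Q[\ell]$.

### 3.1 Loss Function and Optimal Transport

**Assumption 3.1 (Metric Loss).** The loss $\ell$ is a metric on $\mathcal Y$.

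Lipschitz constants always refer to $\ell$. For probability measures $\mu,\nu$ on $\mathcal Y$, let $W(\mu,\nu)$ be the infimum of $\mathbb E\,\ell(V,V')$ over all couplings $V\sim\mu$, $V'\sim\nu$. Put $W_{\rm f}=W(p_{\rm f},q_{\rm f})$ and $W_{\rm y}=W(p_{\rm y},q_{\rm y})$.

The only theorem we quote is the Kantorovich–Rubinstein formula (Villani, 2003, Theorem 1.14). For a lower semicontinuous metric on a Polish space, it states that
$$W(\mu,\nu)=\sup\{\nu[g]-\mu[g]:\ g\text{ bounded and 1-Lipschitz}\}.\tag{1}$$
The proof of (A) does not use it.

### 3.2 Entanglement

The two entanglement terms are the same construction applied to different coordinates, so we treat them together.

**Definition 3.1** (Koç et al., 2025). Choose one coordinate of the prediction–label pair and call it $z$. Call the other coordinate $v$. Let $P_z$ and $Q_z$ be the conditional laws of $v$ given $z$, and let $\gamma$ be any optimal plan between the $z$-marginals of $P$ and $Q$. The entanglement is
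$$\mathcal E=\int W(P_z,Q_{z'})\,d\gamma(z,z').$$

Write $D=\int\ell\,d\gamma$ for the Wasserstein distance between the $z$-marginals, and $D'$ for that between the $v$-marginals. The two choices of $z$ give:

| $z$ | $v$ | $\mathcal E$ | $D$ | $D'$ |
|---|---|---|---|---|
| prediction | label | $\mathcal E_{\rm y}$ | $W_{\rm f}$ | $W_{\rm y}$ |
| label | prediction | $\mathcal E_{\hat{\rm y}}$ | $W_{\rm y}$ | $W_{\rm f}$ |

By the tower rule, every bounded or non-negative function $h(z,v)$ satisfies
$$P[h]=\int P_z[h(z,\cdot)]\,d\gamma(z,z'),\qquad Q[h]=\int Q_{z'}[h(z',\cdot)]\,d\gamma(z,z').\tag{2}$$

**Lemma 3.1.** *Under Assumption 3.1, for either choice of $z$,*
$$\epsilon_q\le\epsilon_p+D+\mathcal E,\tag{3}$$
$$D'\le\mathcal E\le\epsilon_p+\epsilon_q+D.\tag{4}$$

*Proof Sketch.* Each side of the quadrilateral $z,v,v',z'$ is at most the sum of the other three, which gives (3) and the upper bound in (4). The lower bound follows by taking $h$ in (2) to be a Lipschitz function of $v$. The complete proof is in Appendix A.1.

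### 3.3 Target Risk and Oracle Bounds

**Theorem 3.1.** *Under Assumption 3.1, every model satisfies both inequalities of (A). Moreover,*
$$\mathcal E_{\rm y}\le\mathcal E_{\hat{\rm y}}+\epsilon_p+\epsilon_q,\qquad \mathcal E_{\hat{\rm y}}\le\mathcal E_{\rm y}+\epsilon_p+\epsilon_q.\tag{5}$$
*In particular, (B) holds.*

*Proof.* Statement (A) is (3) for the two rows of the table. The quantity $D$ in either row is $D'$ in the other. Hence the upper bound of (4) for one row, followed by the lower bound for the other, gives (5). ∎

The marginal distances in (B) are therefore unnecessary. We also recover the equivalence of the two oracle bounds (Koç et al., 2025, Corollary 3.2).

**Corollary 3.1.** *Under Assumption 3.1, the bounds $\mathcal U=\epsilon_p+W_{\rm f}+\mathcal E_{\rm y}$ and $\mathcal U'=\epsilon_p+W_{\rm y}+\mathcal E_{\hat{\rm y}}$ satisfy $\mathcal U/3\le\mathcal U'\le3\,\mathcal U$.*

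*Proof.* By (4), (5) and (A), we have $\mathcal U\le2(\epsilon_p+\mathcal E_{\hat{\rm y}})+\epsilon_q\le3\,\mathcal U'$. Exchanging the rows gives the other inequality. ∎

## 4 Analysis of Gradual Shift

In this section, $P_y$ and $Q_y$ denote the source and target laws of the prediction given the label $y$.

### 4.1 Assumptions

Let $\mathcal Y_0\subseteq\mathcal Y$ be the set of labels, meaning a measurable set that carries both $p_{\rm y}$ and $q_{\rm y}$. It may be all of $\mathcal Y$.

**Assumption 4.1 (Bounded Loss and Separated Labels).** We have $\ell\le L$ everywhere, and $\ell(y,y')\ge l>0$ for distinct $y,y'\in\mathcal Y_0$.

**Assumption 4.2 (Gradual Shift).** We say that $\mathrm{GS}(a,b,\varepsilon,s)$ holds if $\epsilon_p<b$ implies the following. For each $y\in\mathcal Y_0$, there are probability measures $\mu_0,\dots,\mu_s$ on $\mathcal Y$ and weights $0\le r_i\le a$ such that
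$$P_y=\mu_0,\qquad Q_y=\sum_{i=1}^s r_i\mu_i,\qquad W(\mu_{i-1},\mu_i)<\varepsilon\quad(1\le i\le s).$$

Koç et al. (2025) require the mixture representation on the input space. Pushing their measures forward by $f$ gives Assumption 4.2, so our hypothesis is no stronger than theirs. Comparing total masses shows that $\sum_i r_i=1$, and therefore
$$\sum_{i=1}^s i\,r_i\le m:=\min\Big\{s,\ \frac{a\,s(s+1)}2\Big\}.\tag{6}$$

### 4.2 Bound on Label Entanglement

**Theorem 4.1.** *Suppose that Assumptions 3.1, 4.1 and 4.2 hold and that $\epsilon_p<b$. Then*
$$\mathcal E_{\rm y}\le2\epsilon_p+2m\varepsilon+\frac{2L}{l}\,W_{\rm y}.\tag{7}$$
*In particular, (C) holds, even with $L$ in place of $L+l$.*

*Proof Sketch.* By (1) and (4), it suffices to bound $Q[h]-P[h]$ for $h(y,v)=\ell(y,v)+g(v)$, where $g$ is 1-Lipschitz. Each step of the shift changes the mean of $h$ by at most $2\varepsilon$, and a change of label changes it by at most $2L$. The complete proof is in Appendix A.2.

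### 4.3 Tightness

None of the three factors 2 in (7) can be replaced by a smaller absolute constant, even if the other two are increased.

**Example.** Let $\mathcal X=\mathcal Y$ be the simplex with vertices $e_0,e_1,e_2$, let $f$ be the identity, and let $\ell(u,v)=\frac12\|u-v\|_1$. Labels are vertices, so we may take $L=l=1$. Take $a=s=1$, so that $m=1$, and let $0<t,\eta<\frac12$.

1. *Source risk.* In both domains, the label is $e_1$ with probability $t$ and $e_0$ otherwise. The source prediction is $(1-\eta)e_0+\eta y$, and the target prediction is $e_0$. Then $\epsilon_p=t(1-\eta)$, $W_{\rm y}=0$ and $\mathcal E_{\rm y}=2t(1-t)$. Any $\varepsilon>\eta$ is admissible. Let $\eta,\varepsilon\to0$ and then $t\to0$.

2. *Conditional shift.* In both domains, the label is uniform on $\{e_0,e_1\}$. Source predictions are exact. Target predictions put weight $\frac12-\eta$ on the correct label and $\frac12+\eta$ on the other one. The unique optimal plan between predictions matches opposite labels, so $\mathcal E_{\rm y}=1$, while $\epsilon_p=W_{\rm y}=0$. Any $\varepsilon>\frac12+\eta$ is admissible. Let $\eta\to0$ and $\varepsilon\to\frac12$.

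3. *Label shift.* In both domains, the classes $e_0,e_1,e_2$ are predicted as $e_0,e_1,e_0$, so any $\varepsilon>0$ is admissible. The class probabilities are $(1-t,t,0)$ in the source and $(1-t,0,t)$ in the target. Then $\epsilon_p=0$, $W_{\rm y}=t$ and $\mathcal E_{\rm y}=2t-t^2$. Let $\varepsilon\to0$ and then $t\to0$.

In the first case, we also have $\epsilon_q=t$ and $\mathcal E_{\hat{\rm y}}=t\eta$. Thus $(\mathcal E_{\rm y}-\mathcal E_{\hat{\rm y}})/(\epsilon_p+\epsilon_q)\to1$, and the coefficient of $\epsilon_p+\epsilon_q$ in (5) is optimal as well.

## 5 Conclusion

The entanglement bounds of Koç et al. (2025) can be proved without transporting one joint distribution to another. Comparing conditionals one pair at a time gives the target risk bounds and the comparison of the two entanglements. A single test function gives the gradual shift theorem. The proofs apply to every measurable model.

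## References

- Chen, H. and Xia, L. C. (2026). General quantification of covariate and concept shifts. *ICML*. arXiv:2609.11918. See also arXiv:2506.12829.
- Courty, N., Flamary, R., Habrard, A., and Rakotomamonjy, A. (2017). Joint distribution optimal transportation for domain adaptation. *NeurIPS*.
- Koç, O., Soen, A., Chiang, C.-K., and Sugiyama, M. (2025). Domain adaptation and entanglement: an optimal transport perspective. *AISTATS*, PMLR 258:3034–3042. arXiv:2503.08155.
- Le, T., Do, D., Nguyen, T., Nguyen, H., Bui, H., Ho, N., and Phung, D. (2021). On label shift in domain adaptation via Wasserstein distance. arXiv:2110.15520.
- Shen, J., Qu, Y., Zhang, W., and Yu, Y. (2018). Wasserstein distance guided representation learning for domain adaptation. *AAAI*. arXiv:1707.01217.
- Shui, C., Li, Z., Li, J., Gagné, C., Ling, C. X., and Wang, B. (2021). Aggregating from multiple target-shifted sources. *ICML*. arXiv:2105.04051.
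- Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Wang, H., Li, B., and Zhao, H. (2022). Understanding gradual domain adaptation: improved analysis, optimal path and beyond. *ICML*. arXiv:2204.08200.

# Appendix

## A Proofs

### A.1 Proof of Lemma 3.1

Fix $z,z'$, and let $(V,V')$ be any coupling of $P_z$ and $Q_{z'}$. By the triangle inequality,
$$\mathbb E\,\ell(z',V')\le\mathbb E\,\ell(z,V)+\ell(z,z')+\mathbb E\,\ell(V,V'),$$
$$\mathbb E\,\ell(V,V')\le\mathbb E\,\ell(z,V)+\ell(z,z')+\mathbb E\,\ell(z',V').$$
Only $\mathbb E\,\ell(V,V')$ depends on the coupling, so in both lines we may replace it by its infimum $W(P_z,Q_{z'})$. Now integrate against $\gamma$. By (2) and the symmetry of $\ell$, the terms $\mathbb E\,\ell(z,V)$ and $\mathbb E\,\ell(z',V')$ integrate to $\epsilon_p$ and $\epsilon_q$. The other two terms integrate to $D$ and $\mathcal E$. This proves (3) and the upper bound in (4).

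For the lower bound, let $h(z,v)=g(v)$ with $g$ bounded and 1-Lipschitz. By (2) and (1),
$$Q[h]-P[h]=\int\big(Q_{z'}[g]-P_z[g]\big)\,d\gamma\le\mathcal E.$$
By (1), the supremum of the left side over $g$ is $D'$. ∎

### A.2 Proof of Theorem 4.1

Let $g$ be bounded and 1-Lipschitz, and put $h_y(v)=\ell(y,v)+g(v)$. We claim that for all labels $y,y'\in\mathcal Y_0$,
$$Q_{y'}[h_{y'}]-P_y[h_y]\le2m\varepsilon+\frac{2L}{l}\,\ell(y,y').\tag{8}$$

Suppose that $y\ne y'$. Any two values of $\ell$ differ by at most $L$, and so do any two values of $g$. The left side is thus at most $2L$, which proves (8) because $\ell(y,y')\ge l$.

Suppose that $y=y'$. The function $h_y$ is bounded and 2-Lipschitz, so $\mu_i[h_y]-\mu_{i-1}[h_y]\le2\varepsilon$ for each $i$. Telescoping and using (6),
$$Q_y[h_y]-P_y[h_y]=\sum_{i=1}^s r_i\big(\mu_i[h_y]-\mu_0[h_y]\big)\le2\varepsilon\sum_{i=1}^s i\,r_i\le2m\varepsilon.$$

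Now integrate (8) against an optimal plan between $p_{\rm y}$ and $q_{\rm y}$. By (2),
$$\epsilon_q-\epsilon_p+q_{\rm f}[g]-p_{\rm f}[g]\le2m\varepsilon+\frac{2L}{l}\,W_{\rm y}.$$
Take the supremum over $g$ using (1), and add $2\epsilon_p$ to both sides. Together with the upper bound in (4), this gives
$$\mathcal E_{\rm y}\le\epsilon_p+\epsilon_q+W_{\rm f}\le2\epsilon_p+2m\varepsilon+\frac{2L}{l}\,W_{\rm y}.$$
This is (7). Statement (C) follows from $\epsilon_p<b$, $2m\le as(s+1)$ and $W_{\rm y}<\delta$. ∎

## B Comparison to Existing Proofs

Numbers in the middle column refer to Koç et al. (2025).

| Result | Original proof | Present proof |
|---|---|---|
| (A) | Bounds the risk by a joint distance and lifts couplings through $f$ (Lemmas 3.1, A.3), then glues conditional plans (Lemmas 3.2, A.1) | One quadrilateral inequality, integrated |
| (B) | Glues conditional plans (Lemma B.1) and bounds the joint distance from both sides (Lemmas 3.2, A.1, A.2) | A second quadrilateral inequality and one test function |
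| (C) | Uses convexity and the triangle inequality for $W$ (Lemma 4.5), estimates $\mathcal E_{\hat{\rm y}}$, converts it by (B), and eliminates $\epsilon_q$ by (A) | The second quadrilateral inequality and the two cases of (8) |

Their Lemma 3.2 treats Wasserstein distances of every order, which (A)–(C) do not need. Even after restricting it to order one, their argument integrates a family of conditional plans, as does that of Chen and Xia (2026, Lemma 3.12). For continuous predictions, this requires the plans to be chosen measurably in $(z,z')$. Appendix A.1 takes the infimum while $(z,z')$ is still fixed, so no such choice arises.

## C Additional Remarks

**The role of duality.** Formula (1) lets us handle all label spaces at once. With finitely or countably many labels, (7) can be proved without it.

Draw $(Y,Y')$ from an optimal plan between the label marginals. If $Y\ne Y'$, draw predictions $V\sim P_Y$ and $V'\sim Q_{Y'}$ independently. If $Y=Y'$, run a Markov chain $V_i\sim\mu_i$ whose steps each have expected length less than $\varepsilon$. Then set $V=V_0$ and $V'=V_I$, where $I$ is an independent index with law $(r_i)$.

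This gives $(V,Y)\sim P$ and $(V',Y')\sim Q$. The upper bound in (4), whose proof does not use (1), yields
$$\mathcal E_{\rm y}\le\mathbb E\big[\ell(V,Y)+\ell(V',Y')+\ell(V,V')\big].$$
The integrand is at most $2\ell(V,Y)+2\ell(V,V')$ when $Y=Y'$, and at most $2\ell(V,Y)+2L$ otherwise. Given $Y=Y'=y$, the mean of $\ell(V,V')$ is at most $m\varepsilon$ by (6). Also, $\Pr(Y\ne Y')\le W_{\rm y}/l$. Taking expectations gives (7).
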